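# Complexity and approximation of the interval min-max regret min cut problem in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten proved that min-max regret min cut is polynomial in graphs with interval weights. This paper determines how far their result extends to hypergraphs, where min cut itself remains polynomial. The regret problem becomes strongly *NP*-hard, even if every interval is $[0,1]$. On $n$ vertices, it is polynomial when hyperedges have size $O(\log n)$. Under the Exponential Time Hypothesis (ETH), this fails for every size bound in $\omega(\log n)$. For arbitrary hyperedges, we give a randomized $(1+\varepsilon)$-approximation running in time $n^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ times a polynomial in the input size. Under randomized ETH, the power $1/2$ of $1/\varepsilon$ cannot be lowered.

**Keywords:** min-max regret, interval data, min cut, hypergraph, complexity, approximation scheme.

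## 1 Introduction

When the costs of a combinatorial problem are only known to lie in intervals, a solution can be judged by its *maximum regret*. This is the largest gap, over all cost vectors or *scenarios*, between its value and the optimal value [17]. Minimizing this gap is usually hard, even when the underlying problem is easy.

Aissi, Bazgan and Vanderpooten [1] found an exception. With interval weights, min-max regret min $s$-$t$ cut is strongly *NP*-hard, but min-max regret min cut is polynomial. Their algorithm uses the fact that an optimal cut is 2-approximate for the upper bounds of the intervals, and that a graph has few such cuts. A similar enumeration handles a constant number of explicitly listed scenarios, whereas a non constant number makes the problem strongly *NP*-hard [1, 3].

Cuts with several weight functions have since been studied in hypergraphs. For a constant number of weight functions, polynomial algorithms are known when the *rank*, that is, the largest size of a hyperedge, is constant [2, 4]. A quasi-polynomial algorithm was recently obtained for arbitrary rank [5]. Kogan and Krauthgamer [16] showed that the number of near-minimum cuts can be exponential in the rank. This defeats enumeration, but it does not exclude other polynomial algorithms.

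To our knowledge, no hardness result was known for interval min-max regret min cut in hypergraphs, and the best approximation ratio was the general ratio 2 of Kasperski and Zieliński [14]. For comparison, the corresponding spanning tree problem has no polynomial-time approximation scheme unless *P* = *NP* [15].

We show that intervals in a hypergraph can simulate any list of scenarios, up to an additive constant in the objective. The polynomial case of [1] then contains one of its hard cases. This has three consequences.

- The problem is strongly *NP*-hard, even if all intervals are $[0,1]$.
- Under ETH, the running time must be exponential in the rank. The algorithm of [1] extends to logarithmic rank, and no polynomial algorithm handles a superlogarithmic rank bound.
- Under ETH, no approximation scheme runs in time $|I|^{O(\varepsilon^{-\gamma})}$ with $\gamma<1/2$, where $|I|$ is the input size.

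The square root in the last bound arises because simulating $k$ scenarios adds about $k^2$ to the regret. We prove that this loss is inherent, by giving a randomized scheme whose exponent is $\varepsilon^{-1/2}$ up to logarithmic factors.

Section 2 fixes the notation. Section 3 deals with exact solution and Section 4 with approximation. The last section summarizes the results and the remaining gaps.

## 2 Preliminaries

Let $H=(V,E)$ be a hypergraph with $n\ge2$ vertices and rank $r$. Parallel hyperedges are allowed. A *shore* is a non-empty proper subset $T$ of $V$. Its *cut* $\delta(T)$ consists of the hyperedges meeting both $T$ and $V\setminus T$. For weights $w\ge0$, we write $w(A)=\sum_{e\in A}w_e$ and denote the minimum value of a cut by $\lambda(w)$. A minimum cut, possibly required to separate two given vertex sets, can be found in polynomial time [18]. The function $T\mapsto w(\delta(T))$ is symmetric and submodular.

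Each hyperedge has an interval $[\ell_e,u_e]$ with nonnegative integer bounds. A scenario is a vector $w$ with $\ell\le w\le u$. For every $A\subseteq E$, whether or not it is a cut, let
$$R_{max}(A)=\max_{\ell\le w\le u}\{w(A)-\lambda(w)\}.$$

INTERVAL REGRET HYPERGRAPH CUT
**Input:** A hypergraph with an interval $[\ell_e,u_e]$ for each hyperedge $e$.
**Output:** A cut $C$ minimizing $R_{max}(C)$.

The optimal value is denoted by $opt$. Let $w^A$ be the scenario equal to $u$ on $A$ and to $\ell$ elsewhere. Let $w_T$ be the scenario equal to $\ell$ on $\delta(T)$ and to $u$ elsewhere. For a fixed shore $T$, both scenarios maximize $w(A)-w(\delta(T))$, and the maximum is
$$u(A\setminus\delta(T))-\ell(\delta(T)\setminus A)=w_T(A)-\ell(\delta(T))=u(A)-w^A(\delta(T)).\tag{1}$$
Thus $R_{max}(A)$ is the maximum of (1) over all shores. In particular, $R_{max}(A)=u(A)-\lambda(w^A)$ is computable in polynomial time. The definition also gives
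$$R_{max}(A')\le R_{max}(A)+u(A'\setminus A)\qquad\text{for all }A,A'\subseteq E.\tag{2}$$

Our lower bounds use two problems.

3SAT
**Input:** $\mu$ clauses over $\nu$ variables, each clause involving three distinct variables.
**Question:** Is there a satisfying assignment?

$q$-HITTING SET
**Input:** A family $\mathcal F$ of distinct non-empty subsets, each of size at most $q$, of a $\nu$-element set, and an integer $0\le p\le\nu$.
**Question:** Is there a set of $p$ elements meeting every member of $\mathcal F$?

ETH implies that, for some $\gamma>0$, 3SAT cannot be solved in time $O(2^{\gamma(\nu+\mu)})$ [11]. *Randomized ETH* gives the same conclusion for bounded-error randomized algorithms. Strong ETH (SETH) implies that for every $\gamma\in(0,1)$ there is a $q$ such that $q$-HITTING SET cannot be solved in time $(2-\gamma)^\nu\nu^{O(1)}$ [7].

## 3 Exact solution

We first present the simulation (Section 3.1), then the lower bounds (Section 3.2) and the algorithm for small rank (Section 3.3).

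### 3.1 From discrete to interval scenarios

Write $[k]=\{1,\dots,k\}$.

**Theorem 1** *Let $G=(U,E_G)$ be a hypergraph of rank $\rho\ge2$ with $k\ge3$ nonnegative integer weight functions $c^1,\dots,c^k$, and let $W=\sum_i c^i(E_G)$. One can construct in polynomial time an instance of* INTERVAL REGRET HYPERGRAPH CUT *on $U\times[k]$, of rank at most $\max\{|U|,k+\rho-2\}$, with $\ell=0$ and $u\le2(k+1)W+1$, such that*
$$opt=kW+\min_{S}\max_{i\in[k]}c^i(\delta_G(S)),$$
*where $S$ ranges over the shores of $G$.*

**Proof:** There are three kinds of hyperedges.

- Each *row* $\{x\}\times[k]$ has interval $[0,2(k+1)W+1]$.
- Each *column* $U\times\{i\}$ has interval $[0,W]$.
- For each $f\in E_G$ and $i\in[k]$, choose any $x\in f$ and $j\ne i$. The hyperedge
$$e_{f,i}=(f\times\{j\})\cup(\{x\}\times([k]\setminus\{i\}))$$
has interval $[0,c^i_f]$.

The hyperedge $e_{f,i}$ has size $|f|+k-2$. It meets exactly the rows indexed by $f$, and all columns except column $i$.

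Consider first a cut $C=\delta(S\times[k])$, and put $z_i=c^i(\delta_G(S))$. This cut contains no row, all columns, and the hyperedges $e_{f,i}$ with $f\in\delta_G(S)$. Hence $u(C)=kW+\sum_i z_i$.

We compute $\lambda(w^C)$. A shore that splits a column has value at least $W\ge\sum_i z_i$. Every other shore has the form $U\times J$. Its cut omits $e_{f,i}$ if and only if $J=\{i\}$ or $J=[k]\setminus\{i\}$. As $k\ge3$, this holds for at most one $i$. Rows have weight zero in $w^C$. Therefore $\lambda(w^C)=\sum_i z_i-\max_i z_i$, and
$$R_{max}(C)=kW+\max_i z_i\le(k+1)W.$$

Every other cut contains a row, so its $u$-weight exceeds $2(k+1)W$. Taking one row as a shore shows that $\lambda(u)\le(k+1)W$. Such a cut thus has regret greater than $(k+1)W$ and is not optimal. $\square$

### 3.2 Large rank

Combined with the hardness of min-max cut for a non constant number of scenarios [1, 3], Theorem 1 already gives strong *NP*-hardness. We use a direct reduction because we shall need its parameters.

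**Theorem 2** INTERVAL REGRET HYPERGRAPH CUT *is strongly NP-hard, even if all intervals are $[0,1]$.*

**Proof:** Given a 3SAT instance, let $G$ have vertices $s$, $t$ and one vertex per variable. Each variable $x$ is joined to $s$ and to $t$. We define $k=\nu+\mu$ weight functions, in which unspecified weights are zero.

- For a variable $x$, edges $xs$ and $xt$ have weight 2.
- For a clause, edge $xt$ has weight 1 for each positive literal $x$, and edge $xs$ has weight 1 for each negative literal $\bar x$.

If a cut does not separate $s$ from $t$, it separates some variable from both and has value 4 for that variable. Otherwise, it has value 2 for every variable. Declare true the variables on the side of $t$. The value of the cut for a clause is then the number of false literals in that clause.

Theorem 1 now yields an instance of size $k^{O(1)}$ and rank at most $k+1$, with $W=4\nu+3\mu\le4k$, such that
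$$opt\le kW+2\ \text{ if the formula is satisfiable},\qquad opt\ge kW+3\ \text{ otherwise}.\tag{3}$$
Finally, replace each hyperedge $e$ by $u_e$ parallel copies with interval $[0,1]$. This takes polynomial time and preserves all regrets. $\square$

**Theorem 3** *The following statements hold for* INTERVAL REGRET HYPERGRAPH CUT.

*(a) Under ETH, it cannot be solved in time $2^{o(r)}|I|^{O(1)}$.*

*(b) Under ETH, if $g(n)/\log n\to\infty$, it is not polynomial on the instances with $r\le g(n)$.*

*(c) Under SETH, it cannot be solved in time $(2-\gamma)^r|I|^{O(1)}$ for any $\gamma\in(0,1)$.*

**Proof:** Part (a) follows from (3), since $r\le k+1$.

For (b), fix $\gamma>0$ and pad the instance in (3) to $n=\lceil2^{\gamma k}\rceil$ vertices. For large $k$ this is possible, and $k+1\le g(n)$. Attach each new vertex to an old one by an edge of fixed weight $2u(E)+1$, where $E$ is the old hyperedge set. No minimum cut in any scenario contains a new edge, so the old cuts keep their regrets. A cut containing a new edge has regret greater than $u(E)\ge opt$. Thus $opt$ is unchanged. A polynomial algorithm would solve 3SAT in time $2^{O(\gamma k)}$ for every $\gamma>0$, contradicting ETH.

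For (c), take a $q$-HITTING SET instance. Let $\mathcal Q$ be the family of all non-empty sets of at most $q$ elements, and let $\beta=|\mathcal Q|$. Every set of $p$ elements meets the same number $\eta$ of members of $\mathcal Q$. The vertices of $G$ are $s$, $t$ and the $\nu$ elements. There are $\nu+3$ weight functions:

1. for each element $x$, a function giving weight $\beta$ to $xs$ and $xt$;
2. a function giving weight 1 to every edge $xs$ and weight $\beta-p$ to $st$;
3. a function giving weight 1 to every edge $xt$ and weight $\beta-(\nu-p)$ to $st$;
4. a function giving weight 1 to $Q\cup\{s\}$ for every $Q\in\mathcal Q\setminus\mathcal F$, and weight $\beta-\eta+|\mathcal F|$ to $st$.

We determine when a cut has value at most $\beta$ for all these functions. For the first group, this means that it separates $s$ from $t$. Let $Y$ be the set of elements on the side of $t$. For the next two functions, it means that $|Y|=p$. For the last one, it then means that $Y$ meets at most $\eta-|\mathcal F|$ members of $\mathcal Q\setminus\mathcal F$. Equivalently, $Y$ meets every member of $\mathcal F$.

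For fixed $q$, Theorem 1 gives an instance of polynomial size and rank at most $\nu+q+2$. The algorithm in (c) would therefore solve $q$-HITTING SET in time $(2-\gamma)^\nu\nu^{O(1)}$ for every $q$. $\square$

### 3.3 Small rank

The matching upper bound follows by combining the argument of [1, Th. 8] with known tools.

**Theorem 4** INTERVAL REGRET HYPERGRAPH CUT *is solvable in time $4^r|I|^{O(1)}$. In particular, it is polynomial for $r=O(\log n)$.*

**Proof:** A minimum cut for $u$ has regret at most $\lambda(u)$, and so it is optimal if $\lambda(u)=0$. Assume $\lambda(u)>0$. An optimal cut $C$ satisfies $u(C)\le\lambda(u)+opt\le2\lambda(u)$. By [16, Th. 3.2], at most $4^rn^{O(1)}$ vertex bipartitions have value at most $2\lambda(u)$.

We enumerate them by backtracking, as in [20]. Branch on the first vertex separated from vertex 1, then assign the remaining vertices one at a time. Discard a partial assignment if its cheapest extension, found by a minimum cut computation, has value greater than $2\lambda(u)$. Every retained assignment leads to a required bipartition, so the time per bipartition is polynomial. Return one of minimum regret. $\square$

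## 4 Approximation

An *approximation scheme* takes an instance and $\varepsilon\in(0,1/2]$, and returns a cut of regret at most $(1+\varepsilon)opt$. A randomized scheme must do so with probability at least $2/3$. We give a lower bound (Section 4.1) and a nearly matching scheme (Section 4.2).

### 4.1 Lower bound

**Theorem 5** *Under ETH,* INTERVAL REGRET HYPERGRAPH CUT *has no approximation scheme with running time $2^{o(1/\sqrt\varepsilon)}|I|^{O(1)}$, or with running time $|I|^{O(\varepsilon^{-\gamma})}$ for a constant $\gamma<1/2$. Under randomized ETH, the same holds for randomized schemes.*

**Proof:** Apply the scheme to the instance in (3) with $\varepsilon=1/(5k^2)$. Since $kW+2\le4k^2+2<5k^2$, we have $(1+\varepsilon)(kW+2)<kW+3$. Evaluating the regret of the returned cut therefore decides satisfiability. Both running times are $2^{o(k)}$. $\square$

### 4.2 Approximation scheme

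**Theorem 6** INTERVAL REGRET HYPERGRAPH CUT *has a randomized approximation scheme with running time $n^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}|I|^{O(1)}$.*

Let $K=2^J$ be the smallest power of two with $K^2\ge5/\varepsilon$. A minimum cut for $(\ell+u)/2$ has regret $R_0\le2\,opt$ [14]. If $R_0=0$, we return it. Otherwise, we try all values $R=\frac{R_0}{2}(1+j/K^2)$ for $j=0,\dots,K^2$. One of them satisfies $opt\le R\le(1+K^{-2})opt$, and we analyze only this value.

Put $\Delta=R/K^2$. Call a cut *good* if its regret is at most $R+2\Delta$. Since $R+2\Delta\le(1+\varepsilon)opt$, it suffices to find a good cut.

For the analysis, fix an optimal cut $C=\delta(S)$, whose *sides* are $S$ and $V\setminus S$. A non-empty set is *pure* if it lies within one side. A partition of $V$ is pure if all its classes are. Let $a(Z)=u(\delta(Z)\setminus C)$. By (2), $\delta(Z)$ is good whenever $a(Z)\le2\Delta$. Moreover, $u(C)-\lambda(u)\le R$, so every shore $Z$ satisfies
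$$u(C\setminus\delta(Z))=u(C)-u(\delta(Z))+a(Z)\le R+a(Z).\tag{4}$$

Given a partition with $N$ classes, let $h_e$ be the number of classes met by $e$. *Contracting* $e$ means merging these classes. This preserves purity when $e\notin C$. In a sequence of contractions starting from singletons, fewer than $2n$ sets occur as classes.

#### 4.2.1 Contraction procedures

The first procedure uses the size-dependent contraction probabilities of Chandrasekaran, Xu and Yu [6] (see also [8]).

**Lemma 1** *A randomized polynomial-time procedure returns, with probability at least $n^{-6}$, a pure set $Z$ with $a(Z)\le R$.*

**Proof:** Start from singletons. While some hyperedge has $u_e>0$ and $2\le h_e<N$, contract one such hyperedge, chosen with probability proportional to $u_e(N-h_e)$. Return a uniformly random set among those that occurred as classes.

It suffices to show that, from a pure partition with $N$ classes, a suitable class occurs with probability at least $(N-1)^{-4}$. We use induction on $N$. The claim is immediate if a current class has $a(Z)\le R$, which includes the case $N=2$.

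Otherwise, (4) gives $u(C\setminus\delta(Z))\le2a(Z)$ for every class $Z$. Let $D=\{e\notin C:h_e\ge2\}$. Then $u(D)>0$, and $h_e<N$ for all $e\in D$. Summing over the classes gives
$$\sum_{e\in C}u_e(N-h_e)\le2\sum_{e\in D}u_eh_e.$$
The normalizing constant $\Lambda=\sum_{e\in C\cup D}u_e(N-h_e)$ is therefore positive and at most $\sum_{e\in D}u_e(N+h_e)$. For $2\le h<N$, Bernoulli's inequality gives
$$\left(\frac{N-1}{N-h}\right)^4\ge1+\frac{4(h-1)}{N-h}\ge\frac{N+h}{N-h}.$$
Contracting $e\in D$ leaves a pure partition with $N-h_e+1$ classes. The required probability is thus at least
$$\sum_{e\in D}\frac{u_e(N-h_e)}{\Lambda}(N-h_e)^{-4}\ge(N-1)^{-4}\sum_{e\in D}\frac{u_e(N+h_e)}{\Lambda}\ge(N-1)^{-4}.\qquad\square$$

We also use independent sampling, in the spirit of [12, 13]. Given weights $\omega\ge0$, an *$\omega$-round* selects each hyperedge independently with probability $3\omega_e/(1+3\omega_e)$ and contracts all selected hyperedges.

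**Lemma 2** *Suppose that $q\ge1$ classes $Z$ of a pure partition satisfy $\omega(\delta(Z)\setminus C)\ge1$. With probability at least $\frac12\exp(-3\omega(C))$, an $\omega$-round preserves purity and involves at least $q/2$ of these classes in a merge. The number of classes then decreases by at least $q/4$.*

**Proof:** No hyperedge of $C$ is selected with probability $\prod_{e\in C}(1+3\omega_e)^{-1}\ge\exp(-3\omega(C))$. This event is independent of the selections outside $C$. For each of the $q$ classes, the probability that no hyperedge of $\delta(Z)\setminus C$ is selected is at most $1/(1+3\omega(\delta(Z)\setminus C))\le1/4$. By Markov's inequality, this happens to at least $q/2$ of them with probability at most $1/2$. Finally, merging $j\ge2$ classes removes at least $j/2$ classes. $\square$

The next procedure uses a set on one side of $C$ to find a set on the other side.

**Lemma 3** *There is a randomized polynomial-time procedure, with inputs $Z\subseteq V$, $F\subseteq E$ and $\theta>0$, that has the following property. Suppose that $Z$ is pure and that the hyperedges of $C\setminus F$ disjoint from $Z$ have $u$-weight at most $\alpha\theta$, where $\alpha\ge1$. Then, with probability at least $n^{-O(\alpha)}$, it returns a pure set $Z'$ on the side opposite to $Z$ with $a(Z')\le\theta+u(F\setminus C)$.*

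**Proof:** Put $\omega_e=u_e/\theta$ if $e\notin F$ and $e\cap Z=\emptyset$, and $\omega_e=0$ otherwise. Then $\omega(C)\le\alpha$. Starting from singletons, perform $\lceil\log_{4/3}n\rceil$ $\omega$-rounds. Return a uniformly random set among those that occurred as classes.

Let $Y$ be the side opposite to $Z$. For $Z'\subseteq Y$, every hyperedge of $\delta(Z')\setminus C$ lies in $Y$ and hence avoids $Z$. So any class $Z'\subseteq Y$ with $\omega(\delta(Z')\setminus C)<1$ is suitable.

As long as no such class exists, Lemma 2 applies to all classes in $Y$. With probability at least $\frac12\exp(-3\alpha)$, the next round preserves purity and leaves at most three quarters as many classes in $Y$. This cannot happen in every round, since $Y$ starts with fewer than $n$ classes and keeps at least one. Thus a suitable class occurs with probability at least $(\frac12\exp(-3\alpha))^{\lceil\log_{4/3}n\rceil}=n^{-O(\alpha)}$. $\square$

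**Lemma 4** *A randomized polynomial-time procedure returns, with probability at least $n^{-O(1)}$, a set $F_0\subseteq C$ with $u(C\setminus F_0)\le4R$.*

**Proof:** Obtain $Z$ from Lemma 1. By (4), we can apply Lemma 3 with $F=\emptyset$, $\theta=R$ and $\alpha=2$. This gives $Z'$ on the other side with $a(Z')\le R$. Return $F_0=\delta(Z)\cap\delta(Z')$. Its hyperedges meet both sides and so belong to $C$. Applying (4) to $Z$ and $Z'$ gives the bound. $\square$

#### 4.2.2 Reducing the number of scenarios

Throughout this subsection, $F\subseteq E$ satisfies
$$u(F\setminus C)\le\Delta\qquad\text{and}\qquad u(C\setminus F)\le4R.\tag{5}$$
For a shore $T$, define
$$b(T)=R+2\Delta+\ell(\delta(T))-w_T(F)=R+2\Delta-u(F)+w^F(\delta(T)).$$
This is the budget left in scenario $w_T$ after paying for $F$. By (2), $R_{max}(C\cup F)\le R+\Delta$. Hence (1) gives
$$b(T)\ge w_T(C\setminus F)+\Delta.\tag{6}$$

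Let $\mathcal P(\theta)$ be the family of inclusion-minimal shores with $b(T)\le\theta$. Its members are pairwise disjoint, by the usual argument for extreme sets (see [19]). Indeed, $b$ is a cut function plus a constant. Two distinct intersecting members would thus satisfy $b(P\setminus P')+b(P'\setminus P)\le b(P)+b(P')\le2\theta$, contradicting minimality.

This family can be computed in polynomial time. For any shore $Y$, we minimize $b$ over the non-empty subsets of $Y$ by separating each $y\in Y$ from $V\setminus Y$. If the minimum is at most $\theta$, we delete vertices from $Y$ as long as this remains true, and obtain a member of $\mathcal P(\theta)$. We look for the first member in the sets $V\setminus\{v\}$, and for each further member outside those already found.

The following lemma is the source of the square root. In Theorem 1, every simulated scenario needed a heavy hyperedge inside its column, and these hyperedges added to the regret. The same happens in every instance, unless some pure set has a small budget.

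**Lemma 5** *If every pure set $T$ has $b(T)>2K\Delta$, then $|\mathcal P(\theta)|\le K+2$ for all $\theta\le K\Delta$.*

**Proof:** Let $P\in\mathcal P(\theta)$. It is not pure, so $P'=P\cap S$ and $P''=P\setminus S$ are non-empty and pure. Let $\sigma(P)$ be the $u$-weight of the hyperedges of $C$ contained in $P$.

A hyperedge contained in $P$ belongs to $\delta(P')$ or $\delta(P'')$ only if it belongs to $C$. A hyperedge of $\delta(P)\setminus C$ meets only one of $P'$ and $P''$. Since $\ell\le w^F\le u$, it follows that
$$w^F(\delta(P'))+w^F(\delta(P''))\le2w^F(\delta(P))-\ell(\delta(P)\setminus C)+2\sigma(P).$$
Using $b(P')+b(P'')>4K\Delta$ and $b(P)\le K\Delta$, we obtain
$$2\sigma(P)>2K\Delta+\ell(\delta(P)\setminus C).\tag{7}$$

Let $P_1,\dots,P_m$ be the members of $\mathcal P(\theta)$, with $\sigma(P_1)$ smallest, and assume $m\ge2$. No hyperedge contained in some $P_i$ belongs to $\delta(P_1)$. By (1) and (7),
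$$R\ge u(C\setminus\delta(P_1))-\ell(\delta(P_1)\setminus C)\ge(m-2)\sigma(P_1)\ge(m-2)K\Delta.$$
As $R=K^2\Delta$, this gives $m\le K+2$. $\square$

We now sum the relevant scenarios, as in [3], after scaling them. Put $\omega=0$ on $F$ and, on $E\setminus F$,
$$\omega=\frac{4u}{K\Delta}+\sum_{j=0}^{J}\ \sum_{P\in\mathcal P(2^j\Delta)}\frac{4w_P}{2^j\Delta}.\tag{8}$$
Let $B=16K+4(J+1)(K+2)=O(K\log K)$.

**Lemma 6** *Every cut $\delta(Z)$ that is not good satisfies $\omega(\delta(Z))>2$. Under the hypothesis of Lemma 5, $\omega(C)\le B$.*

**Proof:** If $\delta(Z)$ is not good, then (2) gives $R_{max}(\delta(Z)\cup F)>R+2\Delta$. By (1), some shore $T$ satisfies
$$w_T(\delta(Z)\setminus F)>b(T).$$
If $b(T)>K\Delta$, the first term of (8) proves the claim. Otherwise, since $b(T)\ge\Delta$, there is $j\in\{0,\dots,J\}$ with $2^{j-1}\Delta\le b(T)\le2^j\Delta$.

As $b$ is symmetric, $\mathcal P(2^j\Delta)$ has members $P\subseteq T$ and $P'\subseteq V\setminus T$. We have $w_T\le w_P+w_{P'}$. Indeed, $w_T=\ell$ on $\delta(T)$, and every other hyperedge is disjoint from $P$ or from $P'$. Therefore
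$$\omega(\delta(Z))\ge\frac{4w_T(\delta(Z)\setminus F)}{2^j\Delta}>2.$$

For the second claim, the first term of (8) contributes at most $16K$ to $\omega(C)$, by (5). Each other term contributes at most 4, by (6). Lemma 5 bounds the number of these terms by $(J+1)(K+2)$. $\square$

#### 4.2.3 The algorithm

**Proof of Theorem 6:** A *run* first computes $F_0$ by Lemma 4. It then starts from singletons and repeats the following step.

Record the cut of every class. If $N\le2B$, record all cuts whose shores are unions of classes, and stop. Otherwise, let
$$L=\{e\notin F_0:h_e>N/(2B)\},\qquad F=F_0\cup L,$$
and perform one of three moves, chosen uniformly at random.

1. Contract a hyperedge of $L$, chosen with probability proportional to $u_e$.
2. Choose $P\in\mathcal P(2K\Delta)$ uniformly, and apply Lemma 3 with inputs $P$, $F$ and $\Delta$. Record the cut of the returned set, if it is a shore, and stop.
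3. Perform an $\omega$-round with the weights (8).

The run is abandoned if the chosen move is impossible, or if move 1 or 3 merges no classes or all of them. A run takes time $2^{O(B)}|I|^{O(1)}$.

Assume that $F_0$ is as in Lemma 4 and that the current partition is pure. If $N\le2B$, then $C$ is recorded. We are also done if the cut of some class is good. Otherwise, there are three cases.

*Case 1: $u(L\setminus C)>\Delta$.* Since $u(L\cap C)\le4K^2\Delta$, move 1 chooses a hyperedge outside $C$ with probability at least $1/(4K^2+1)$. Purity is then preserved. As $h_e>N/(2B)>1$, the number of classes decreases by $h_e-1\ge h_e/2>N/(4B)$.

In the other two cases $u(L\setminus C)\le\Delta$, so (5) holds.

*Case 2: some pure set $T$ has $b(T)\le2K\Delta$.* This set contains a pure member $P$ of $\mathcal P(2K\Delta)$, which move 2 chooses with probability at least $1/n$. On hyperedges disjoint from $P$ we have $w_P=u$. By (6), those in $C\setminus F$ have total $u$-weight at most $2K\Delta$. Lemma 3 thus applies with $\alpha=2K$. With probability at least $n^{-O(K)}$, it returns a pure set $Z'$ with $a(Z')\le2\Delta$, whose cut is good. Including the choices of the move and of $P$, we get a lower bound $\pi=n^{-O(K)}$ on the probability of success.

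*Case 3: every pure set $T$ has $b(T)>2K\Delta$.* Lemma 6 gives $\omega(C)\le B$. Each hyperedge of $C\setminus F$ meets at most $N/(2B)$ classes. Summing over the classes, we get
$$\sum_Z\omega(\delta(Z)\cap C)=\sum_{e\in C\setminus F}\omega_eh_e\le N/2.$$
Hence at least $N/2$ classes have $\omega(\delta(Z)\cap C)\le1$. Their cuts are not good, so Lemma 6 gives $\omega(\delta(Z)\setminus C)>1$. By Lemma 2, move 3 preserves purity and removes at least $N/8$ classes with probability at least $\frac12\exp(-3B)$.

Choose $\tau=O(B\log K)$ such that
$$\left(1-\frac1{4B}\right)^\tau\le\frac1{3(4K^2+1)}\qquad\text{and}\qquad\left(\frac78\right)^\tau\le\frac{\exp(-3B)}6.$$
By induction on $N$, the three cases show that a run continuing from a pure partition with $N$ classes records a good cut with probability at least $\pi N^{-\tau}$. Including the computation of $F_0$, a run succeeds with probability at least $n^{-O(K\log^2K)}$.

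We perform $n^{O(K\log^2K)}$ independent runs for each value of $R$ and return a recorded cut of minimum regret. With probability at least $2/3$, this cut is good. Since $K=O(\varepsilon^{-1/2})$, the running time is as stated. $\square$

## 5 Conclusions

Unless *P* = *NP*, the polynomiality of interval min-max regret min cut does not carry over from graphs to hypergraphs. Under ETH, it extends to logarithmic rank and to no superlogarithmic rank bound. For arbitrary rank, a randomized approximation scheme exists, and under randomized ETH the best power of $1/\varepsilon$ in its exponent is $1/2$. Table 1 collects the results, omitting polynomial factors.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Exact, graphs | polynomial [1] | |
| Exact, rank $O(\log n)$ | polynomial | |
| Exact, rank bound in $\omega(\log n)$ | | not polynomial (ETH) |
| Exact, rank $r$ | $4^r$ | no $(2-\gamma)^r$ (SETH) |
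| Exact, arbitrary rank | | strongly *NP*-hard |
| Ratio $1+\varepsilon$, arbitrary rank | $n^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$, randomized | no $n^{O(\varepsilon^{-\gamma})}$ with $\gamma<1/2$ (randomized ETH) |

Table 1: Interval min-max regret min cut in graphs and hypergraphs

Three questions remain open. Under SETH, the best base for the dependence on the rank lies between 2 and 4, and we have not determined it. Theorem 5 does not exclude a scheme with running time $f(\varepsilon)|I|^{O(1)}$. Finally, we do not know whether the scheme can be made deterministic.
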